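# A RECURSIVE DECOMPOSITION APPROACH TO APPROXIMATE TRAFFIC EQUILIBRIA IN MATRIX MULTIPLICATION TIME

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the equilibrium conditions of the convex cost multicommodity flow problem on a directed network with $n$ nodes and up to $n(n-1)$ commodities. Demands are integers bounded by $U$, and travel times are arbitrary nondecreasing functions with values in $[1,U]$. We compute a flow in which every used route of every commodity is within a factor $1+\varepsilon$ of the quickest one. Travel times are evaluated at slightly perturbed arc flows, or at the exact flows for polynomials with nonnegative coefficients and positive constant terms. Routes may revisit nodes and are returned in compressed form. For every fixed $\theta>0$, the expected time is $n^{\omega+\theta}(\log(nU)/\varepsilon)^{O(1)}$, where $\omega$ is the exponent of matrix multiplication. Any smaller exponent would improve Boolean matrix multiplication.

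## 1. Introduction

A convex cost multicommodity flow describes a congested network at equilibrium. Its optimality conditions say that the travel time of each arc agrees with its flow and that every traveller takes a quickest route [4,25]. Fukushima [11] attacked the problem through its dual, whose variables are the arc travel times. One evaluation of the dual objective is an all-pairs shortest chain computation, and he left open how many evaluations his method needs. Behind this lies a question independent of any method: how much harder is computing an equilibrium than computing all-pairs shortest chains once?

In this paper, we show that an approximate equilibrium can be computed with the exponent $\omega$ of the best known bound for approximate all-pairs distances [26]. Here $\omega<2.372$ [2], and a recent preprint gives $\omega\le 9/4$ [22]. The guarantee holds for each arc and each used route, however small its share of the total cost. Near-optimality in cost follows as a consequence.

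The algorithm has three parts. First, we cover the network by about $B$ blocks of $n/B$ nodes. After a rerouting that nearly preserves the length of each route, all routes consist of about $B$ pieces. Second, we coordinate the blocks with only about $B$ calls to each. The recursion thus makes about $B^2$ calls on instances $B$ times smaller, which is affordable because $\omega\ge2$. Third, we drive the violation of the equilibrium conditions to zero geometrically, by letting newly routed flow count slightly more than older flow.

Earlier approximation schemes control an aggregate objective. With $m$ arcs, $k$ commodities and fixed $\varepsilon$, they take time about $mn$ or more [20], or $km^{1+o(1)}$ [8,12,18] when combined with almost-linear minimum cost flow [6]. For dense networks with full trip tables these bounds are at least cubic, even when commodities are grouped by origin. High accuracy methods are slower [7]. Faster methods are known for undirected networks, with a constant approximation factor [13]. Adaptive rerouting gives guarantees for most travellers [10]. We know of no published subcubic bound for the present problem.

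We use several earlier ideas. Recursion along a topological order is classical for transitive closure [21]. Path counting has been used for flows on routes with few arcs [3,14], and our product flows are logit assignments [1,9]. The decomposition uses the cut-matching game [17,19] and routing through intermediate nodes [24]. Its closest relatives are length-constrained expander decompositions [16], which lose more than a factor $1+\varepsilon$ in length, and DAG projections [15], which preserve either distances or congestion. We need to control both together.

Section 2 formulates the problem and states the theorem. Section 3 introduces the subproblems. Sections 4 and 5 give the coordination procedure and the decomposition, and Section 6 gives the equilibrium algorithm. Section 7 discusses extensions and limitations.

## 2. The Equilibrium Problem and Its Dual

Consider a directed network with $n$ nodes and $m$ arcs, without loops or parallel arcs. The commodities $k\in K$ are distinct origin-destination pairs, each consisting of two different nodes joined by a chain (a simple directed path). The demands $D_k$ are integers in $[1,U]$.

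Each arc $a$ has a nondecreasing travel time function $t_a:[0,\infty)\to[1,U]$. We put $t_a(x)=t_a(0)$ for $x<0$. The function need not be continuous. We assume that it can be evaluated in time polynomial in $\log U$ and the length of the argument.

A *route* is a directed walk. A flow $y$ distributes each $D_k$ over finitely many routes of commodity $k$, and the arc flow $x_a$ counts every traversal of $a$. Thus cycles are allowed, as in the node-arc formulation of [11]. For an arc vector $u$, let $u(p)$ be its sum along route $p$, and let $v_k(u)$ be the minimum of $u(p)$ over the routes of commodity $k$. With $f_a(x)=\int_0^x t_a$ and its conjugate $f_a^*$, the primal and dual problems are

$$\min_y\ f(x)=\sum_a f_a(x_a),\qquad \max_{u\ge0}\ \psi(u)=\sum_kD_kv_k(u)-\sum_af_a^*(u_a).$$

We call $(y,u)$ an *$\varepsilon$-equilibrium* if it satisfies the following relaxed Kuhn-Tucker conditions:

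$$t_a(x_a-1/U)\le u_a\le t_a\big((1+\varepsilon)x_a+1/U\big)\quad\text{for every arc }a,\tag{1}$$

$$u(p)\le(1+\varepsilon)v_k(u)\quad\text{for every }k\text{ and every route }p\text{ of }k\text{ with }y_p>0.\tag{2}$$

The tolerance $1/U$ can be reduced by using a larger $U$.

Writing out $n^2$ routes may take cubic time, so we store flows as *route lists*. A route list defines routes one after another, each as a node, an arc, or a concatenation of earlier routes, and attaches flows to some of them. Its size is the total length of these definitions. One forward pass computes all $u(p)$, and one backward pass computes all $x_a$.

**Theorem.** For every $\theta>0$ there are a constant $C$ and a randomized algorithm with the following property. Under the above assumptions and for $0<\varepsilon\le1/2$, it always returns an $\varepsilon$-equilibrium, in expected time
$$O\big(n^{\omega+\theta}(\log(nU)/\varepsilon)^C\big).$$
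The flow is a route list of size $O(n^{2+\theta}(\log(nU)/\varepsilon)^C)$.

The time bound includes the cost of arithmetic on long numbers. The proof is completed in Section 6. We first give two complements.

**Proposition 1.** (i) Suppose instead that the $t_a$ are polynomials of degree at most $\nu\ge1$, with integer coefficients in $[0,U]$ and positive constant terms. At an extra time factor $\nu^{O(1)}$, one can find a flow for which $u_a=t_a(x_a)$ satisfies (2) and $f(x)-\psi(u)\le\varepsilon f(x)$.

(ii) Under the assumptions of the Theorem, run the algorithm with $U'\ge U$ in place of $U$. Then $f(x)$ exceeds the optimal cost for the demands $(1+\varepsilon)^2D_k$ by at most $2mU/U'$.

Proof: (i) Let $D=\sum D_k$. Apply the Theorem with accuracy $\varepsilon'$ to the functions $\min\{t_a,U'\}$, where $U'$ exceeds both $\nu^2U/\varepsilon'$ and $(\nu+1)U(4nD)^\nu$. By (2), $u^Tx\le2nD\max_a u_a$. An arc with the largest $u_a$ therefore has $x_a\le2nD$, and so $u_a\le t_a(4nD)<U'$. Hence (1) holds for the untruncated functions.

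Now $t_a'\le\nu^2Ut_a$ and $t_a((1+\varepsilon')x)\le e^{\nu\varepsilon'}t_a(x)$. Thus $u_a$ is within a factor $e^{(\nu+1)\varepsilon'}$ of $t_a(x_a)$. After replacing $u$ by $t(x)$, condition (2) holds with error $O(\nu\varepsilon')$, and
$$f(x)-\psi(u)=u^Tx-\sum D_kv_k(u)\le O(\nu\varepsilon')\,u^Tx\le O(\nu^2\varepsilon')f(x).$$
Take $\varepsilon'$ to be a small multiple of $\varepsilon/\nu^2$.

(ii) By (1), $u_a$ is a subgradient of $f_a$ at some $\tilde x_a$ between $x_a-1/U'$ and $(1+\varepsilon)x_a+1/U'$. Hence $f(x)\le f(\tilde x)+mU/U'$. Any flow $x'$ for the larger demands has $u^Tx'\ge(1+\varepsilon)u^Tx$ by (2). Therefore $f(x')\ge f(\tilde x)+u^T(x'-\tilde x)\ge f(\tilde x)-mU/U'$. □

**Proposition 2.** The Boolean product of two $n\times n$ matrices can be read from the arc flows of any $\frac12$-equilibrium of a suitable acyclic network with $3n$ nodes, unit demands and constant travel times.

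Proof: Take three layers of $n$ nodes, and encode the matrices by arcs of time 1 between consecutive layers. For each $i$ in the first layer and $j$ in the third, add a unit demand and an arc $(i,j)$ of time 4. By (2), this arc is unused exactly when entry $(i,j)$ of the product is 1. □

## 3. Subproblems and Their Properties

Fix $\tau$ with $\omega<\tau\le3$ and a positive integer $d$, and put $B=\lceil n^{1/d}\rceil$. The notation $\tilde O$ hides a power of $\log(nU)/\varepsilon$ that may depend on $d$ and $\tau$. In contrast, $\mathrm{poly}(\cdot)$ is a polynomial whose degree is an absolute constant.

A rational number is *short* if it has $\tilde O(1)$ bits, and *dyadic* if its denominator is a power of two. We may assume that $U$ is a power of two. The parameter $\delta\le1/4$ is a power of $1/2$ with $1/\delta=\tilde O(1)$.

An *auxiliary network* has at most $n$ nodes, no loops, and $\tilde O(1)$ arcs between any two nodes. Its lengths $\ell_a$ and capacities $c_a$ are positive, short and dyadic.

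**Proposition 3.** Let flows be given on $M$ patterns, each a sequence of at most $r$ symbols. For each symbol, let a stock of routes be given whose total flow is at least the flow through that symbol. Let $M'$ be the total number of stock routes. Then the patterns can be split and their symbols replaced by stock routes, without using any route beyond its flow. At most $M+M'$ sequences result, and $\tilde O(r(M+M'))$ additions and comparisons suffice.

Proof: Lay each stock along an interval, giving each route a subinterval as long as its flow. Give the occurrences of the symbol disjoint subintervals as long as the flows of their patterns. Superimpose the subintervals belonging to one pattern, and cut the pattern wherever one of them passes from one stock route to the next. Each such boundary causes at most one cut. □

We call this operation *splicing*. We also use two published algorithms. For a network with $m$ arcs and integer data bounded by $M$, an integral minimum cost flow can be found in time $m^{1+o(1)}(\log M)^{O(1)}$ [6]. Shortest distances with negative lengths but no negative cycle, and hence optimal node potentials, can be found in expected time $m(\log mM)^{O(1)}$ [5].

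**Proposition 4.** In an auxiliary network with $N$ nodes, let sources and sinks with short dyadic upper bounds be given, together with a short *reward* $L_0>0$. In expected time $\tilde O(N^\tau)$ one can find node potentials $\phi_i\in[0,1]$ and a single commodity flow within the capacities and bounds. The flow is a route list of chains, of size $\tilde O(N^2)$. With
$$\zeta_a=\max\{0,\ \phi_j-\phi_i-\ell_a/L_0\}\quad\text{for }a=(i,j),$$
the following hold.

(i) $\phi=0$ at unsaturated sources, $\phi=1$ at unsaturated sinks, and $\zeta=0$ on unsaturated arcs.

(ii) Every used chain $p$, from $i$ to $j$, satisfies $\ell(p)/L_0+\zeta(p)=\phi_j-\phi_i\le1$.

Proof: Add a supersource, a supersink, and an uncapacitated arc of cost $L_0$ from the former to the latter. Send more than the total supply at minimum cost. Divide the optimal potentials by $L_0$ and shift them to be 0 at the supersource, hence 1 at the supersink. The flow is acyclic, and nodes carrying flow have potentials in $[0,1]$. Truncate the other potentials to $[0,1]$. Complementary slackness gives (i) and (ii). The time bound holds because $\tau>2$.

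To obtain the list, halve a topological order of the flow. Regard the flow on each crossing arc as withdrawn at its tail and supplied at its head, and decompose both halves recursively. For each crossing arc $(i,j)$, form the pattern "route ending at $i$, the arc, route starting at $j$". Add one-symbol patterns for the true withdrawals of the first half and the true supplies of the second, and splice. With $m'$ arcs, this gives $O(m'+N\log N)$ routes at each of $O(\log N)$ levels. □

The problem solved by recursion is the *screening problem*. Its data are an auxiliary network, a short bound $L>0$, and commodities $K$ with positive short dyadic demands $q_k$. Write $q(K)=\sum_{k\in K} q_k$. A *$(\sigma,\kappa)$-solution* consists of a set $S\subseteq K$ of served commodities and a route list with two properties.

- The list sends $q_k$ for each $k\in S$, on routes of length at most $\sigma L$, with arc flows at most $\kappa c$.
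- Every flow of the commodities outside $S$ that respects $c$ and uses routes of length at most $L$ has total value at most $q(K)$.

The flows in the second property are not restricted by the demands.

## 4. Algorithm for Coordinating the Subproblems

A *leg graph* has $N=\tilde O(n)$ nodes and a parameter $r=\tilde O(n)$. Its arcs, called *legs*, are distinct triples of a tail, a head and a nominal length in $\{1,\dots,r\}$. An *itinerary* is a walk of total nominal length at most $r$.

Give the legs weights $w_g\ge0$ and the commodities multipliers $\sigma_k\ge0$. Let $w(I)$ be the product of the weights along itinerary $I$, and let $Z_k$ be the sum of $w(I)$ over the itineraries of commodity $k$. The *product flow* sends $\sigma_kw(I)$ on each of these itineraries.

**Proposition 5.** Suppose the weights and multipliers are dyadic with $\tilde O(\mathrm{poly}(r))$ bits. In expected time $\tilde O(N^\tau\mathrm{poly}(r))$ one can compute

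(i) all $Z_k$ and all leg flows $x_g$ of the product flow;

(ii) a flow on $\tilde O(N^2\mathrm{poly}(r))$ explicit itineraries that has at least $63/64$ of the value of the product flow and does not exceed it on any leg or for any commodity.

Proof: (i) Introduce states $(i,h)$ for nodes $i$ and $0\le h\le r$, and an end state $\bar i$ for each node. A leg $g=(i,j,h')$ gives transitions $(i,h)\to(j,h+h')$ of weight $w_g$. The transitions $(i,h)\to\bar i$ have weight 1. The matrix $\Omega$ of these weights has order $M=N(r+2)$, and $Z=I+\Omega+\dots+\Omega^{r+1}$ contains all $Z_k$. The flow from origin $s$ on transition $(\alpha,\beta)$ is
$$X_{s\alpha\beta}=Z_{(s,0),\alpha}\,\Omega_{\alpha\beta}\,Y_{\beta s},\qquad Y_{\beta s}=\sum_jZ_{\beta,\bar j}\,\sigma_{(s,j)}.$$
Matrix products therefore give all *line sums* of $X$, that is, sums over one index with the other two fixed. These determine the leg flows.

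(ii) We approximate the line sums by a sparse array. Let $\xi$ be the largest power of two below $1/(1536(r+1))$. Group the positive entries of $X$ by the binary exponents of their three factors. There are $\tilde O(\mathrm{poly}(r))$ groups, which we treat separately. The entries of a group are the triangles of a tripartite graph, and they differ by at most a factor 8. Compute the number $n_e$ of triangles on each edge $e$. For a triangle $T$, let $z(T)$ be the least power of two that is at least $\min_{e\in T}n_e/\xi$.

A *trial* does the following for each power of two $z\le2M/\xi$. Label the vertices by independent uniform residues modulo $z$, and select the triangles whose labels sum to zero. For each edge, compute the number of selected triangles on it and the sum of the indices of their third vertices. As in [23], this identifies every selected triangle that is alone on one of its edges. Record such a triangle with value $zX_T$ if $z(T)=z$. There are at most $3M^2$ records for each $z$. The computation splits into $O(z^2)$ products indexed by labels, so its expected number of operations is
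$$O\big(z^2(1+M/z)^\tau\big)=O(M^\tau/\xi^2).$$

Suppose first that all selected triangles with $z(T)=z$ were recorded. The result would be unbiased. Triangles on a common edge $e$ are selected independently and have $z(T)\le2n_e/\xi$. The estimate of their sum $X_e$ would therefore have variance at most $\sum_Tz(T)X_T^2\le16X_e^2/\xi$. The average of $16/\xi^3$ trials would have expected error at most $\xi X_e$.

A selected triangle with $z(T)=z$ is actually missed with conditional probability at most $\xi$, as its least populated edge shows. Thus the expected total error of all line sums is at most $6\xi\sum X$. If $F$ is the value of the product flow, then $\sum X\le(r+1)F$. Repeat until the total error is at most $E=12\xi(r+1)F$. The expected number of attempts is at most two.

Decrease entries of the sparse array until no line sum exceeds its true value. This removes at most $E$. In each of the three families of line sums, the total shortfall is now at most $2E$.

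Decompose the sparse flow of each origin $s$ into paths from states of excess outflow to states of excess inflow. Keep the paths from $(s,0)$ to end states. At any other state, the excess outflow is at most the shortfall of inflow, because $X$ conserves flow. Hence the paths kept have total value at least $F-2E\ge63F/64$. □

Let $\mathcal X$ be a set of nonnegative leg vectors. An *oracle for $\mathcal X$* receives short dyadic requests $\rho_g\ge0$. It rejects some legs with positive requests and accepts the others, so that
$$\sum_{g\text{ rejected}}x_g\le\sum_g\rho_g\qquad\text{for all }x\in\mathcal X.\tag{3}$$

Put $b=r\lceil\log_2(Nr+1)\rceil$, so that each commodity has at most $2^b$ itineraries. Put $J=\lceil\log_232r\rceil$. Choose powers of two $\gamma\in(1/(128J),1/(64J)]$ and $\Lambda\in[96J,192J)$. Given positive short dyadic demands $q_k$, we proceed as follows.

*Step 1:* Stop if every commodity is decided. Otherwise let $F$ be the total undecided demand, and set all $w_g=1$.

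*Step 2:* Call an undecided commodity *live* if $Z_k>2^{-b}$, and *dead* otherwise. If the dead demand is at least $F/2$, declare the dead commodities unserved and return to Step 1. Otherwise choose powers of two $\sigma_k$ with $q_k/2<\sigma_kZ_k\le q_k$ for the live commodities, and put $\sigma_k=0$ for the rest. Let $W_0$ be the set of all legs, and set $i=0$.

*Step 3:* Put $s_i=2^{J-i}F/32$ and $\eta_i=2\gamma F/s_i$. For $g\in W_i$, request $x_g/\Lambda$, rounded up to a multiple of the largest power of two below $s_i/(\Lambda N^2r)$. Request zero elsewhere. Let $W_{i+1}$ be the set of rejected legs, and multiply their weights by $1-\eta_i$.

*Step 4:* If Step 3 reduced the value of the product flow by more than $\gamma F$, return to Step 2. Otherwise increase $i$ by one, and return to Step 3 if $i<J$.

*Step 5:* Set the weights on $W_J$ to zero and apply Proposition 5(ii). Serve every live commodity that retains at least $q_k/4$, by multiplying its flow by four and trimming it to $q_k$. Return to Step 1.

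**Proposition 6.** This procedure makes $\tilde O(r)$ oracle calls and takes further expected time $\tilde O(N^\tau\mathrm{poly}(r))$. It sends the served demands on $\tilde O(N^2\mathrm{poly}(r))$ itineraries, and the following hold.

(i) The flow on each leg is at most $4\Lambda$ times the sum of its accepted requests in a designated set of $\tilde O(1)$ calls.

(ii) Every itinerary flow of the unserved commodities with leg flows in $\mathcal X$ has value at most $q(K)$.

Proof: We first show that the flow on $W_i$ is at most $s_i$. For $i=0$ this follows from $s_0\ge rF$. An itinerary with $h$ legs in $W_{i+1}$ loses the fraction
$$1-(1-\eta_i)^h\ge\eta_ih(1-\eta_i)^h$$
of its flow. So if the total loss is at most $\gamma F$, the new flow on $W_{i+1}$ is at most $\gamma F/\eta_i=s_{i+1}$. In particular, the requests in Step 3 total at most $2s_i/\Lambda$.

Call the work between two visits to Step 1 a *stage*. During a stage, the sum of $q_k\log_2\max\{Z_k,2^{-b-1}\}$ over the undecided commodities never increases and lies in $[-(b+1)F,bF]$. If a live commodity loses a fraction $h$ of its flow between two visits to Step 2, its term decreases by at least $hq_k$. This is at least the flow it loses. Hence Step 4 returns to Step 2 at most $3b/\gamma$ times in a stage.

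Suppose the stage ends in Step 5. The loss since the last visit to Step 2 is at most $J\gamma F+F/32+F/64\le F/16$. A live commodity that is not served has lost more than $q_k/4$. Such commodities have total demand at most $F/4$, so at least $F/4$ is served.

Every stage thus decides at least a quarter of the remaining demand. There are $\tilde O(1)$ stages, and their values of $F$ sum to at most $4q(K)$. The weights have $\tilde O(r)$ bits, so Proposition 5 gives the time bound.

A leg used in Step 5 was accepted in one of the last $J$ calls, at a time when its flow was at least its final flow. This proves (i).

Finally, suppose a stage ends in Step 2. Every itinerary $I$ of a dead commodity has $w(I)\le2^{-b}$. Since $\eta_i\le1/2$, we have $1-\eta_i\ge2^{-2\eta_i}$. The penalties $\eta_i$ received by the legs of $I$ therefore sum to at least $b/2$. If a flow as in (ii) sends the amount $F'$ of these commodities, then (3) gives
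$$\frac b2F'\le\sum_{\text{calls}}\eta_i\frac{2s_i}\Lambda\le\frac{3bJ}\gamma\cdot\frac{4\gamma F}\Lambda .$$
Hence $F'\le F/4$. Summing over the stages proves (ii). □

## 5. Decomposition of the Network

Fix an auxiliary network with at most $B^j$ nodes, where $1\le j\le d$, and a bound $L$. We construct a leg graph with $r=\tilde O(B)$ that represents all flows on routes of length at most $L$.

### 5.1. Splitting a set of nodes

**Proposition 7.** There are $T=O(\log^2n)$ and $\beta=1/\tilde O(1)$ with the following property. Put $L_0=\delta L/(4T)$, and let $H$ be a set of at least two nodes. In expected time $\tilde O(|H|^\tau)$ one can find a set $X\subseteq H$ of *terminals*, a number $\lambda>0$, and a flow with $\phi,\zeta$ as in Proposition 4. This flow lies in the network induced by $H$, has reward $L_0$, and has its sources and sinks in $X$ with bounds $\lambda$. Moreover:

(i) At least $\beta|H|/2$ nodes have $\phi=0$, and at least $\beta|H|/2$ have $\phi=1$.

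(ii) Unless $\zeta=0$, one also obtains a list of chains of length at most $L_0$ with arc flows at most $2Tc$. Regard its chains from $i$ to $i'$ as a *link* whose capacity is their total flow. Then any demand among the terminals in which each sends and receives at most $\lambda/256$ can be routed within the link capacities, on sequences of at most $4T$ links.

Proof: For a set $X$ of $N\ge2$ nodes and a scale $\lambda$, play the following game of $T$ rounds. Keep a doubly stochastic matrix $\bar Q$ indexed by $X$, initially the identity. Let $z_i$ be its $i$th column with $1/N$ subtracted from every entry, and let $\Psi=\sum\|z_i\|^2$.

In each round, draw random sign vectors $s$ until the numbers $\pi_i=s^Tz_i$ satisfy
$$\sum\pi_i^2\ge\Psi/2,\qquad(\pi_i-\pi_{i'})^2\le C_0\log n\,\|z_i-z_{i'}\|^2\quad\text{for all }i,i'.$$
Since $\mathbb E(\sum\pi_i^2)^2\le3\Psi^2$, the first condition has probability at least $1/12$ by the Paley-Zygmund inequality. For a suitable constant $C_0$, the second fails with probability at most $1/24$ by Hoeffding's inequality. One matrix product suffices to test both.

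Let $X_1$ and $X_2$ consist of the $\lfloor N/2\rfloor$ nodes with the smallest and the largest $\pi_i$, respectively. Apply Proposition 4 in $H$ from $X_1$ to $X_2$, and again from $X_2$ to $X_1$, with bounds $\lambda$ and reward $L_0$. The game *fails* if either flow has value below $(\lfloor N/2\rfloor-\beta N)\lambda$.

Otherwise let $\lambda M_{ii'}$ be the flow from $i$ to $i'$. If $N$ is odd, put $M_{ii}=1$ at the remaining node. Increase entries between $X_1$ and $X_2$, by at most $2\beta N$ in total, to obtain a doubly stochastic matrix $\bar M$. Replace $\bar Q$ by $\bar Q(I+\bar M)/2$. Let $\bar\pi$ be a median of the $\pi_i$. By convexity and $\sum\pi_i=0$, the quantity $\Psi$ decreases by at least
$$\frac14\sum\bar M_{ii'}\|z_i-z_{i'}\|^2\ge\frac{2\sum(\pi_i-\bar\pi)^2}{4C_0\log n}\ge\frac\Psi{4C_0\log n}.$$
Thus, after $T=O(\log^2n)$ rounds without failure, all entries of $\bar Q$ are at least $1/(2N)$.

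In that case let $Q\le\bar Q$ be the corresponding product of the matrices $(I+M)/2$. The entries of $\bar Q-Q$ sum to at most $T\beta N$. Let $X'$ consist of the nodes whose row and column sums in $\bar Q-Q$ are both at most $1/16$. Then $|X'|\ge(1-32T\beta)N$. In such a row or column of $Q$, at most $N/4$ entries are below $1/(4N)$. Hence
$$(Q^2)_{ii'}\ge1/(32N)\qquad(i,i'\in X').$$

Form links from the $2T$ flows of the game. Expanding $\lambda Q^2$ gives a flow on sequences of at most $2T$ links. It respects the link capacities, because each factor occurs twice and all factors have row and column sums at most one. It sends at least $\lambda/(32N)$ between every ordered pair in $X'$.

Now take a demand on $X'$ in which each node sends and receives at most $\lambda/128$, and spread it uniformly over intermediate nodes in $X'$. The choice of $\beta$ below gives $|X'|\ge N/2$, so each pair then carries at most $\lambda/(32N)$. This proves the routing property in (ii) for the terminals $X'$ and the scale $2\lambda$.

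Start with $X=H$ and a power of two $\lambda<\min_a c_a/n$. After each game without failure, replace $(X,\lambda)$ by $(X',2\lambda)$. A game must fail once $\lambda>4\sum c_a$, so there are at most $G=\tilde O(1)$ games. Choose $\beta=1/(128TG)$. Then $N\ge3|H|/4$, and hence $N\ge2$, in every game.

Return the flow that caused the failure. It has more than $\beta N$ unsaturated sources and more than $\beta N$ unsaturated sinks, which gives (i). If the first game fails, no arc is saturated and $\zeta=0$. Otherwise the preceding game supplies the links. □

### 5.2. Blocks, hubs and legs

Put $\Delta=\lceil(2/\beta)\ln n\rceil$, $\mu=\lceil\log_24n\rceil$ and $h=2\mu\Delta$. Start with the whole node set as one *piece*. While some piece $H$ has more than $B^{j-1}$ nodes, apply Proposition 7 and replace $H$ by
$$H^-=\{i\in H:\phi_i<(s+1)/h\},\qquad H^+=\{i\in H:\phi_i>s/h\}.$$
Here $s\in\{0,\dots,h-1\}$ minimizes the sum of $2^{m_i}$ over $H^-\cap H^+$, where $m_i$ is the number of current pieces containing $i$.

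The final pieces are the *blocks*. Write $\zeta^H$ for the vector obtained when splitting $H$, extended by zero. If $\zeta^H\ne0$, create a new node, the *hub* of $H$, with the terminals, scale and links of Proposition 7.

By Proposition 7(i), the splitting has depth at most $\Delta$. We claim that $\sum2^{m_i}\le4n$ throughout. Initially the sum is at most $2n$. A split of $H$ adds at most $h^{-1}\sum_{i\in H}2^{m_i}$, because the $h$ possible overlaps are disjoint. Suppose the claim holds just before a split. The $m_i$ never decrease, so each node lies in at most $\mu$ pieces of each depth. All splits up to and including this one therefore add at most $h^{-1}\mu\Delta\cdot4n=2n$, which proves the claim.

Consequently, each node lies in at most $\mu$ blocks and at most $\mu\Delta$ split pieces. At most $\mu B$ pieces are split at each depth, so there are $\tilde O(B)$ blocks and hubs.

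Let $r_0$ be the number of blocks multiplied by $2(1+h+4hT\Delta/\delta)$. Put
$$e=\delta L/r_0,\qquad r=\lfloor(1+6\delta)L/e\rfloor=\tilde O(B).$$
The *classes* are the $\tilde O(1)$ numbers $L'=e\lceil(1+\delta)^i\rceil\le re$, for integers $i\ge0$. Rounding a length $z$ up to a number of this form gives at most $(1+\delta)z+e$.

The nodes of the leg graph are the original nodes and the hubs. For each class $L'$ it has the following legs, of nominal length $L'/e$.

- There is a leg from each original node to each other one. It may be *realized* by an arc, or by a route inside one block, of length at most $L'$.
- If $L'\ge\delta L$, there are legs from each original node to each hub and back. Such a leg may be realized by a route of length at most $L'-\delta L$ to, or from, any terminal of the hub.

Put $\chi=1+\mu\Delta$. Let $\mathcal X$ consist of the leg vectors that can be realized with total arc flow at most $\chi c$, and with at most $\lambda$ entering and at most $\lambda$ leaving each hub through any one terminal. Here $\lambda$ is the scale of that hub.

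**Proposition 8.** For every flow within $c$ on routes of length at most $L$, there is an itinerary flow with the same commodity values whose leg flows lie in $\mathcal X$.

Proof: For a route $p$ of the given flow, put $\zeta(p)=\sum_H\zeta^H(p)$.

Suppose $\zeta(p)<1$. Cut $p$ into segments by following the splitting. A segment assigned to $H$ starts in $H^+$ if its first node belongs to $H^+$, and in $H^-$ otherwise. It changes sides only when it leaves its current side.

Each resulting segment in $H^-$ begins with $\phi\le s/h$. If the route then changes to $H^+$, the next node has $\phi\ge(s+1)/h$. The increases of $\phi$ along the segments in $H$ total at most $L/L_0+\zeta^H(p)$. So the number of segments in either child exceeds the number in $H$ by at most $h(L/L_0+\zeta^H(p))$.

Each block therefore receives at most $1+h(4T\Delta/\delta+1)$ segments. Omit those whose two ends coincide. The others, with the arcs between segments, realize at most $r_0$ legs. Their classes sum to at most $(1+\delta)L+r_0e=(1+2\delta)L$, so these legs form an itinerary.

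Now suppose $\zeta(p)\ge1$. Choose a piece $H$ and an occurrence of an arc $a$ in $p$ with probability $\zeta^H_a/\zeta(p)$. The flow $y^H$ used to split $H$ saturates $a$. Choose one of its chains $p'$ through $a$ with probability $y^H_{p'}/c_a$, and exchange the parts of $p$ and $p'$ after $a$.

This gives a route from the origin of $p$ to a terminal, and a route from a terminal to the destination of $p$. Their lengths sum to at most $L+L_0$. They realize two legs through the hub of $H$, whose classes sum to at most
$$(1+\delta)(L+L_0+2\delta L)+2e\le(1+6\delta)L.$$

Split the flow on $p$ according to these probabilities. The total flow that chooses $p'$ is at most
$$\sum_{a\in p'}c_a\zeta^H_a\,y^H_{p'}/c_a\le y^H_{p'},$$
by Proposition 4(ii). Thus the terminal bounds hold, and the added arc flow is at most that of $\sum_Hy^H$, which is at most $\mu\Delta c$. □

### 5.3. The recursion

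**Proposition 9.** For networks with at most $B^j$ nodes, $0\le j\le d$, a $((1+6\delta)^{j+1},\tilde O(B))$-solution of the screening problem can be found in expected time $\tilde O(B^{j\tau}\mathrm{poly}(B))$. Its route list has size $\tilde O(B^{2j}\mathrm{poly}(B))$, and each route has $\tilde O(nB^j)$ arcs.

Proof: The case $j=0$ and the case without arcs are trivial. Otherwise, construct the leg graph and apply Proposition 6 with the following oracle.

*The oracle.* Divide the requests by a power of two between $2\chi(\mu+1)/\delta$ and twice this number. Pass each positive request to all suppliers that could realize its leg. There are at most $\mu+1$ of them. For each class $L'$, the suppliers act as follows.

(a) The arcs of length at most $L'$ from one node to another accept a request if their total capacity suffices.

(b) A block solves its screening problem with bound $L'$ recursively, and accepts the served pairs.

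(c) For its incoming legs, a hub applies Proposition 4 in the whole network, with reward $(1+\delta)L'-\delta L$. The requests are the source bounds, and the terminals are sinks with bound $\lambda$. It accepts the legs of saturated sources. Outgoing legs are treated in the reversed network.

A leg is rejected if no supplier accepts it.

Within the capacities and terminal bounds, the flow that a supplier can realize on the legs it does not accept is at most $2/\delta$ times the total request it receives. This is immediate for (a) and (b). In case (c), a realizing route $p$ from an unsaturated source to a terminal $i$ has
$$\zeta(p)+1-\phi_i\ge1-\frac{L'-\delta L}{(1+\delta)L'-\delta L}\ge\frac\delta2.$$
On the other hand, Proposition 4 shows that $\sum_ac_a\zeta_a+\lambda\sum_{i\in X}(1-\phi_i)$ is at most the value of the computed flow, hence at most the total request. This proves the assertion for (c).

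Summing over the suppliers and allowing for the factor $\chi$ gives (3). Propositions 6(ii) and 8 now give the required property of the unserved commodities.

*The routes.* By Proposition 6(i), the routes supplied in $\tilde O(1)$ calls cover all leg flows after multiplication by $\tilde O(1)$. Splice them into the itineraries. Each passage through a hub leaves a gap between two of its terminals.

The gaps at one hub form a demand in which each terminal sends and receives $\tilde O(\lambda)$. Divide it by a power of two of size $\tilde O(1)$, and round it up to short dyadic numbers, so that these sums are at most $\lambda/512$. Apply Proposition 6 to it, with the links as legs of nominal length one and $r=4T$. Here $\mathcal X$ is the set of vectors bounded by the link capacities, and the oracle rejects requests exceeding these capacities.

By Proposition 7(ii), twice the demand can be routed within the link capacities. Proposition 6(ii) therefore shows that at least half of the demand is served. After $\tilde O(1)$ repetitions all of it is served. Scale back, and splice the resulting routes into the gaps.

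Each gap is filled by a route of length at most $4TL_0=\delta L$, which the hub legs have reserved. Every completed route thus has length at most $(1+6\delta)^j\,re\le(1+6\delta)^{j+1}L$.

*The bounds.* An arc lies in at most $\mu$ blocks, and each hub adds $\tilde O(1)$ times its capacity. The factor $\kappa$ therefore satisfies $\kappa_j=\tilde O(\kappa_{j-1}+B)$, and so $\kappa_j=\tilde O(B)$.

Only $\tilde O(B)$ recursive solutions enter the output. By Proposition 3, the number of used routes satisfies
$$R_j\le\tilde O(B)R_{j-1}+\tilde O(B^{2j}\mathrm{poly}(B)).$$
Each is a concatenation of $\tilde O(B)$ chains and recursively supplied routes. This gives the bounds on the list size, the number of arcs and the cost of splicing.

All data passed to subproblems are short. Route flows are dyadic with $\tilde O(\mathrm{poly}(B))$ bits, since splicing only adds and subtracts them. There are $\tilde O(B)$ oracle calls, each making $\tilde O(B)$ recursive calls. The expected time therefore satisfies
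$$T_j\le\tilde O(B^2)\,T_{j-1}+\tilde O(B^{j\tau}\mathrm{poly}(B)).$$
Since $\tau>2$ and $j\le d$, the stated bound follows. □

## 6. Algorithm for Solving the Equilibrium Problem

We use screening through the following consequence.

**Proposition 10.** Let an auxiliary network, a short bound $L$, upper bounds $q_k\ge0$ and a short tolerance $\iota>0$ be given. Let $F^*$ be the maximum value of a flow within $c$ and $q$ on routes of length at most $L$. By solving $\tilde O(1)$ screening problems, one can find a flow within $c$ and $q$ on routes of length at most $(1+\delta)L$. Its value $F$ satisfies $F^*\le\kappa F+\iota$, where $\kappa=\tilde O(B)$.

Proof: Use Proposition 9 with $\delta$ reduced by a constant factor, so that the length factor is at most $1+\delta$. Round $q$ down to short dyadic numbers, losing at most $\iota/2$ in total. Let $K_0$ be its support, and choose $I=\tilde O(1)$ with $2^{1-I}q(K_0)\le\iota/2$.

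For $i=1,\dots,I$, screen $K_{i-1}$ with demands $2^{i-I}q$. Let $K_i$ be the served set and put $F_i=2^{i-I}q(K_i)$. A feasible flow sends at most $2^{i-I}q(K_{i-1})$ on $K_{i-1}\setminus K_i$, and at most $F_I$ on $K_I$. Hence $F^*\le2I\max_i F_i+\iota$. Divide the best of these flows by a power of two of size $\tilde O(B)$ to meet the capacities. □

### 6.1. Smoothing the travel times

Put $E=\lceil\log_{1+\delta}U\rceil$. Let $\xi$ be the largest power of $1/2$ with $(1+\xi)^{E+1}\le1+\varepsilon/4$, and put $\alpha=\xi/2$. Divide $[0,\infty)$ into *cells* $[z_i,z_{i+1})$, where $z_i=((1+\xi)^i-1)/U$. Their widths increase and are at least $\xi/U$. Reducing a number by a fraction at most $\alpha$ moves it down by at most one cell.

For an arc $a$, put $e_i=\lceil\log_{1+\delta}t_a(z_{i+1})\rceil$. On cell $i$ define
$$\bar t_a=(1+\delta)^{\max_{j\ge0}(e_{i+j}-j)}.$$
The maximum is attained with $j\le E$. The function $\bar t_a$ is nondecreasing and grows by at most a factor $1+\delta$ from one cell to the next. It satisfies
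$$t_a(x)\le\bar t_a(x)\le(1+\delta)\,t_a\big((1+\varepsilon/4)x+\varepsilon/(4U)\big).\tag{4}$$

### 6.2. The iteration

Each route $p$ of the current flow $y$ carries a factor $w_p\ge1$, fixed when it is created. The *weighted load* $\hat x$ is the arc flow of the amounts $w_py_p$. Put
$$\Phi(\hat x)=\sum_a\int_0^{\hat x_a}\bar t_a,\qquad u_a=\bar t_a(\hat x_a).$$
Let $G(y,w)$ be the supremum of the decreases of $\Phi$ obtainable by deleting part of $y$ and resending the deleted demand on arbitrary routes with factor $w$. Each major iteration will halve a bound $\Gamma$ on this quantity while slightly increasing $w$.

Let $\bar n=\tilde O(n^2)$ be the bound of Proposition 9 on the number of arcs in a route. Screening with $\ell=1$, $L=n$ and capacities $2\sum D_k$ must serve all the demands $D_k$. This gives an initial flow. With all $w_p=1$, its potential is at most $\Gamma_0=2U\bar n\sum D_k$. Any flow with potential at most $\Gamma_0$ has loads at most $\Gamma_0$.

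The *marginal network* at $\hat x$ has one copy of arc $a$ for each cell, from the cell containing $\hat x_a$ through the cell after that containing $\Gamma_0$. The capacity of a copy is the width of its cell, and its length is the value of $\bar t_a$ there. This is an auxiliary network.

For the current factor $w$, a route $p$ has *level* $L$, an integer power of $1+\delta$, if
$$(1+\delta)^4wL\le w_pu(p)<(1+\delta)^5wL.$$
We will ensure that $(1+\delta)^6w\le1+\varepsilon/4$ throughout. There are then at most $M=\tilde O(1)$ levels.

*Step 1:* Take the initial flow, and set $w=1$ and $\Gamma=\Gamma_0$.

*Step 2:* For each level $L$, apply Proposition 10 to the marginal network. Take $q_k$ to be $\alpha$ times the flow of commodity $k$ at level $L$, and choose $\iota$ with $\sum_L2L\iota\le\alpha\Gamma/4$. Let $F_L$ be the value found.

*Step 3:* If $LF_L>\alpha\Gamma/(8\kappa M)$ for some $L$, add half of the flow found for this level, with factor $w$. Delete the same commodity amounts from the old routes of level $L$, taking at most a fraction $\alpha$ from each, and return to Step 2.

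*Step 4:* Otherwise replace $w$ by $(1+\delta)^6w$ and $\Gamma$ by $\Gamma/2$. Stop if $\Gamma<\delta\alpha/(2U\bar n)$. If not, begin a new major iteration at Step 2.

**Proposition 11.** At the start of each major iteration and at termination, $G(y,w)\le\Gamma$. Each major iteration executes Step 2 at most $\tilde O(B)$ times.

Proof: Initially $G\le\Phi\le\Gamma_0$. Suppose the inequality holds at the start of a major iteration.

Consider a change made in Step 3, with deleted weighted load $R$ and added weighted load $A$. By convexity,
$$\Phi(\hat x-R+A)-\Phi(\hat x)\le[\Phi(\hat x+A)-\Phi(\hat x)]-[\Phi(\hat x)-\Phi(\hat x-R)].$$
Since $R\le\alpha\hat x$, the last bracket is at least $u^TR/(1+\delta)$. This is at least $(1+\delta)^3wL$ per unit moved.

Since $w\le2$, the weighted load on each copy fits into the next cell, which lies entirely above $\hat x_a$. By monotonicity of $\bar t_a$, the first bracket is at most the cost of placing the loads in those cells. This is at most $(1+\delta)^2wL$ per unit moved. Thus $\Phi$ decreases by at least
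$$\delta LF_L/2\ge\delta\alpha\Gamma/(16\kappa M).$$

Every flow in this major iteration arises from its first flow by deletions and by additions with factor $w$. The total decrease is therefore at most $\Gamma$, and there are at most $16\kappa M/(\delta\alpha)=\tilde O(B)$ changes.

It remains to bound $G(y,w')$, for $w'=(1+\delta)^6w$, on reaching Step 4. Take any rerouting with factor $w'$ that decreases $\Phi$ by $g>0$. Let $R\le\hat x$ and $A$ be its deleted and added weighted loads. By convexity, carrying out the fraction $\alpha$ of it decreases $\Phi$ by at least $\alpha g$.

The deletion saves at most $\alpha u^TR$ and lowers each load by at most one cell. The addition then fills parts of successive cells. Assign each part to the copy for the next cell. This represents the added flow within the capacities of the marginal network, with lengths increased by at most a factor $1+\delta$.

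Within each commodity, match deleted flow with added flow. Then $\alpha g$ is at most the sum over the matched amounts of
$$w_pu(p)-w'\ell(p')/(1+\delta),$$
where $p$ is the old route and $p'$ is the new route in the marginal network. If $p$ has level $L$, this expression is at most $2L$, and it is positive only if $\ell(p')<L$. The new routes in the positive terms of level $L$ form a flow feasible for the problem defining $F^*$ in Step 2. Hence
$$\alpha g\le\sum_L2L(\kappa F_L+\iota)\le\alpha\Gamma/2,$$
and so $G(y,w')\le\Gamma/2$. □

### 6.3. Proof of the Theorem

For $\delta\le\varepsilon$, the numbers $\bar n$, $\Gamma_0$ and $1/\alpha$ are bounded by fixed powers of $nU/\delta$. There are thus $O(\log(nU/\delta))$ major iterations. Taking $\delta$ to be a sufficiently small multiple of $\varepsilon/\log(nU/\varepsilon)$ ensures $(1+\delta)^6w\le1+\varepsilon/4$ throughout.

At termination, call a route $p$ of commodity $k$ *slow* if $u(p)>(1+\delta)^3w\,v_k(u)$. Let $s$ be the total flow on slow routes. Consider moving the amount $\alpha\min\{s,1/U\}$, taken proportionally from the slow routes, to shortest chains with factor $w$. Each added load is at most $\xi/U$, so the deletion and the addition each change a load by at most one cell. Every unit moved decreases $\Phi$ by at least
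$$u(p)/(1+\delta)-(1+\delta)w\,v_k(u)\ge\delta.$$
Proposition 11 and the stopping rule therefore give $s<1/(2U\bar n)$.

As $D_k\ge1$, every commodity has a used route that is not slow. Let $p_k$ be the quickest used route of commodity $k$. Move to $p_k$ the flow on all routes $p$ of $k$ with $u(p)>(1+\delta)^3w\,u(p_k)$. Only slow routes are affected, so each arc flow changes by at most $1/(2U)$. The final, unweighted, arc flows satisfy
$$\hat x_a/w-1/(2U)\le x_a\le\hat x_a+1/(2U),\tag{5}$$
where $\hat x$ is the weighted load at termination. Every remaining route has $u(p)\le(1+\delta)^6w^2v_k(u)$.

Return this flow with
$$u'_a=\min\{u_a,\ t_a((1+\varepsilon/4)\hat x_a+\varepsilon/(4U))\}.$$
By (4), $u'_a\ge t_a(\hat x_a)$ and $u_a/(1+\delta)\le u'_a\le u_a$. Together with (5) and $w\le1+\varepsilon/4$, this gives (1) for $u'$. Condition (2) follows from $(1+\delta)^7w^2\le(1+\varepsilon/4)^2\le1+\varepsilon$.

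The algorithm solves $\tilde O(B)$ screening problems. Each change adds $\tilde O(B^{2d}\mathrm{poly}(B))$ to the size of the route list, and all route flows remain dyadic with $\tilde O(\mathrm{poly}(B))$ bits. By Proposition 9, the expected time is $\tilde O(n^{\tau+c_0/d})$ and the list size is $\tilde O(n^{2+c_0/d})$, for an absolute constant $c_0$. Choose $\tau\le\omega+\theta/2$ and $d\ge2c_0/\theta$. Every random choice is checked before it is used, so the output is always correct. □

## 7. Remarks on the Algorithm

### 7.1. Elastic demands

Suppose each commodity also has a private arc from its origin to its destination, whose flow represents trips not made. The Theorem remains valid. In Proposition 10, the best flow on the private arcs is found by inspection. The better of this flow and the flow found in the shared network satisfies the conclusion with $\kappa+1$ in place of $\kappa$. The rest of Section 6 is unchanged.

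### 7.2. Limitations

Routes may contain cycles, although by (2) the cycles take at most a fraction $\varepsilon$ of the time of any route. Deleting them cannot increase the cost, but it may invalidate (1). We therefore obtain an equilibrium on chains only when the network is acyclic.

The constant $C$ grows as $\theta$ decreases, so the bound is $n^{\omega+o(1)}$ when $\log U$ and $1/\varepsilon$ are $n^{o(1)}$. The bound does not improve on $mn$ for sparse networks. The algorithm has not been implemented, and we make no claim about its practical speed.

## 8. Conclusion

We have shown that the equilibrium conditions of the convex cost multicommodity flow problem can be met approximately, on every arc and every used route, in essentially the time of one matrix multiplication. The result allows all $n(n-1)$ commodities and arbitrary nondecreasing travel times in a bounded range. Measured by the best known exponent in $n$, congestion thus adds nothing to the cost of approximate all-pairs shortest chains. It remains open whether the same holds with only $k\ll n$ origins, where the natural target is one product of a $k\times n$ matrix and an $n\times n$ matrix.
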